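\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{mydef}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator{\dv}{div}

\title{Isoperimetric bubbles and drops among any number of spherical beads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider a drop of fixed volume in the complement of finitely many solid balls (beads) in $\R^d$, each with its own radius and contact angle. We prove a sharp lower bound for its surface energy which does not depend on the positions of the beads. For non-overlapping beads, the bound is attained precisely when the drop is cut out by one round sphere meeting every bead at its contact angle. Whenever such a drop exists it is therefore a global minimiser, for any number of beads, in any dimension, and with no assumption of symmetry. This solves the isoperimetric problem among three non-collinear beads in $\R^3$ above an explicit critical volume. It also shows that a drop carrying mobile spherical particles has least energy when it is round, provided that the particles fit on its surface. The density $r^2+a$ arises as a limit of the case of two beads.
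\end{abstract}

\section{Introduction}

A soap bubble saves area by touching a solid, which supplies part of its boundary at no cost. On a flat plate the best shape is a hemisphere, and on a solid ball it is a piece of a sphere that meets the ball at right angles. Here we ask what happens when there are several solid balls, which we call beads. We treat liquid drops at the same time, by giving each bead a contact angle.

The question is prompted by the work of \citet{gwynne} on the density $r^p+a$. For $p=2$ and $a$ below a critical value they find that the isoperimetric region is a ball whose radius $R$ and weighted perimeter do not depend on $a$. Only the distance $r_0$ of its centre from the origin changes, according to $R^2=r_0^2+a$. They prove this on the line, conjecture it in two and three dimensions, and compare it with a bubble squeezed between a plane and a round bowl. Taken literally, the comparison suggests that the least area of a bubble held by solid spheres does not depend on where the spheres are.

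Sharp results are known for one obstacle. \citet{cgr07} show that a bubble outside a convex body needs at least as much area as a hemisphere, and \citet{fjmp} extend this to all contact angles. \citet{wangxia} classify the stable capillary surfaces outside one ball. For a general compact obstacle, \citet{magginovack} describe the limit of large volume. Between two balls, \citet{vogel} decides the stability of convex bridges of revolution, while \citet{farmerbird} find by computation that a bridge between touching balls can leave the axis, and that it is then spherical. Drops carrying many beads occur in particle-stabilised (Pickering) emulsions. Their energy is usually calculated by taking the interface to be undeformed by the particles \citep{pieranski,aveyard}.

We prove a sharp isoperimetric inequality for any number of beads (Theorem~\ref{thm:main}). The least energy is the same for all arrangements in which a round drop meets every bead at its contact angle, and it is larger for every other arrangement.

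A general arrangement has no symmetry, so symmetrisation of the drop is not available. We start instead from the convex hull method of \citet{almgren} and \citet{kleiner}, which was adapted to one convex obstacle by \citet{cgr07} and, with a contact angle, by \citet{fuscomorini}. Two further steps make it sharp for many beads. The isoperimetric inequality on the sphere bounds the set of normal directions that a bead hides in terms of its wetted area. The wetted areas are then determined by treating the contact angles as variables. Comparing a least-energy function of several variables with a model, at a minimum of their difference, is an idea used for bubble clusters by \citet{milmanneeman}.

\section{When the drop is round}
\label{sec:round}

Throughout, $d\ge2$ and $\omega_d$ is the volume of the unit ball in $\R^d$. We write $|\cdot|$ for volume or for $(d-1)$-dimensional area, according to the set. A cap of angular radius $\alpha$ in the unit sphere $\Sp$ has area $\sigma(\alpha)$. Thus $\sigma(\pi)=d\omega_d$, and we put $\sigma(\alpha)=0$ for $\alpha<0$.

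\begin{mydef}
The \emph{beads} are distinct open balls $B_1,\dots,B_k$ in $\R^d$, with centres $c_i$, radii $b_i$ and contact angles $\theta_i\in(0,\pi)$. They may touch or overlap. We write $S_i=\partial B_i$, $N_i(x)=(x-c_i)/b_i$ and $\Omega=\R^d\setminus\bigcup_i\overline{B_i}$.

A \emph{region} is a set $E\subset\Omega$ of finite volume and finite perimeter, considered up to null sets. In terms of its reduced boundary $\partial^*E$, its free area, wetted areas and energy are
\[
A(E)=|\partial^*E\cap\Omega|,\qquad W_i(E)=|\partial^*E\cap S_i|,\qquad
\En_\theta(E)=A(E)-\sum_{i=1}^k W_i(E)\cos\theta_i .
\]
A region is \emph{isoperimetric} if no region of the same volume has less energy.
\end{mydef}

We omit the subscript $\theta$ when the angles are fixed. A soap bubble is the case in which every $\theta_i=\pi/2$, so that $\En=A$.

A ball $D$ of radius $R$ meets $B_i$ at the angle $\theta_i$ if their outward normals make this angle along $\partial D\cap S_i$. The distance between their centres is then
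\begin{equation}
\ell_i=\sqrt{R^2+b_i^2-2Rb_i\cos\theta_i}.
\label{eq:ell}
\end{equation}
The two centres and a point of $\partial D\cap S_i$ form a triangle. Its angles $\alpha_i$ at the centre of $D$ and $\beta_i$ at $c_i$ satisfy
\begin{equation}
\cos\beta_i=\frac{b_i-R\cos\theta_i}{\ell_i},\qquad \alpha_i+\beta_i+\theta_i=\pi .
\label{eq:triangle}
\end{equation}
The lens $D\cap B_i$, whose volume we call $L_i$, is bounded by a hidden cap of $\partial D$ and a wetted cap of $S_i$. Their areas are, respectively,
\[
h_i=R^{d-1}\sigma(\alpha_i),\qquad w_i=b_i^{d-1}\sigma(\beta_i).
\]

\begin{mydef}
A \emph{round drop} is a region $D\cap\Omega$, where the open ball $D$ meets every bead at its contact angle and the lenses $D\cap B_i$ are pairwise disjoint.
\end{mydef}

The last condition is automatic if the beads do not overlap. The volume and energy of a round drop are
\begin{equation}
\mathcal V(R,\theta)=\omega_dR^d-\sum_i L_i,\qquad
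\mathcal J(R,\theta)=d\omega_dR^{d-1}-\sum_i\left(h_i+w_i\cos\theta_i\right).
\label{eq:model}
\end{equation}
These expressions do not involve the centres $c_i$, and we use them whether or not a round drop exists. It is convenient to allow the limiting angles $0$ and $\pi$ in them, and in $\En_\theta$.

\begin{lem}
\label{lem:model}
For each $V>0$ and $\theta\in[0,\pi]^k$ there is exactly one $R=R(V,\theta)>0$ with $\mathcal V(R,\theta)=V$. Put $J(V,\theta)=\mathcal J(R,\theta)$.
\begin{enumerate}
\item[(a)] $R$, $\beta_i$ and $J$ are continuous on $(0,\infty)\times[0,\pi]^k$. We have $w_i=|S_i|$ when $\theta_i=0$, and $w_i=0$ when $\theta_i=\pi$.
\item[(b)] $J$ is smooth on $(0,\infty)\times(0,\pi)^k$, with
\begin{equation}
\frac{\partial J}{\partial V}=\frac{d-1}{R},\qquad
\frac{\partial J}{\partial\theta_i}=w_i\sin\theta_i .
\label{eq:dJ}
\end{equation}
\item[(c)] $J(V,\theta)\le d\omega_d^{1/d}V^{(d-1)/d}$.
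\end{enumerate}
\end{lem}

So $J$ is the energy that a round drop of volume $V$ would have.

\begin{proof}
Rescale $D$ to be the unit ball. The bead then has radius $t=b_i/R$, and we place its centre on a fixed ray, at distance $\sqrt{1+t^2-2t\cos\theta_i}$ from the origin. This distance is a $1$-Lipschitz function of $t$, so the rescaled beads are nested and increase with $t$. Hence $L_i/R^d$ is non-increasing in $R$, and $\mathcal V/R^d$ is non-decreasing, with limit $\omega_d$ as $R\to\infty$. It follows that $\mathcal V$ is strictly increasing wherever it is positive. It is continuous and at most $\omega_dR^d$, so it takes each positive value exactly once, and $R(V,\theta)$ is continuous.

If $\theta_i=0$ and $R\le b_i$ then $L_i=\omega_dR^d$, so $\mathcal V\le0$. Thus $V>0$ and $\theta_i=0$ force $R>b_i$. In particular $\ell_i$ never vanishes, and (a) follows from eq.~(\ref{eq:triangle}).

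For angles in $(0,\pi)$ we have $\partial\mathcal V/\partial R\ge (d/R)V>0$, so $R$ and $J$ are smooth. Let a dot denote the derivative along any path in $(R,\theta)$, with the bead held fixed. The hidden cap has mean curvature $(d-1)/R$, its edge slides on $S_i$, and the lens has interior angle $\pi-\theta_i$ there. The first variation of area is therefore
\[
\dot h_i=\frac{d-1}{R}\dot L_i-\dot w_i\cos\theta_i .
\]
Substituting in eq.~(\ref{eq:model}) gives $\dot{\mathcal J}=(d-1)\dot{\mathcal V}/R+\sum_i w_i\dot\theta_i\sin\theta_i$, which is (b).

Let $c$ be the centre of $D$. On the wetted cap,
\[
2b_i\,(x-c)\cdot N_i=|x-c|^2+b_i^2-\ell_i^2\le2Rb_i\cos\theta_i .
\]
The divergence theorem for $x-c$ on the lens now gives $L_i\le (R/d)(h_i+w_i\cos\theta_i)$. Hence $J\le (d/R)V$, and (c) follows because $V\le\omega_dR^d$.
\end{proof}

We can now state the main result.

\begin{theorem}
\label{thm:main}
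Take any finite number of beads in $\R^d$, $d\ge 2$, with any positions, radii and contact angles $\theta_i\in(0,\pi)$. Every region $E$ of positive volume satisfies
\begin{equation}
\En_\theta(E)\ge J(|E|,\theta),
\label{eq:main}
\end{equation}
with equality if and only if $E$ is a round drop.
\end{theorem}

So if a round drop of volume $V$ exists, then the isoperimetric regions of volume $V$ are exactly the round drops. Competitors may be disconnected, have any topology, and miss or engulf some of the beads. For a soap bubble in 3D the inequality reads
\[
A(E)\ge4\pi R^2-2\pi R^2\sum_{i=1}^k\left(1-\frac{R}{\sqrt{R^2+b_i^2}}\right),
\]
where $R$ is determined by the volume.

\section{Isoperimetric regions among beads}
\label{sec:proof}

In this section we prove Theorem~\ref{thm:main}. The beads are fixed. For $V\ge0$ and $\theta\in[0,\pi]^k$, let $I(V,\theta)$ be the infimum of $\En_\theta$ over regions of volume $V$, so that $I(0,\theta)=0$.

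\begin{lem}
\label{lem:exist}
The function $I$ is lower semicontinuous, and it is Lipschitz in each $\cos\theta_i$ with constant $|S_i|$. Isoperimetric regions exist for every volume and are bounded. If an isoperimetric region lies on one side of a hyperplane through a boundary point $x_0\in\Omega$, then its boundary is a smooth hypersurface near $x_0$.
\end{lem}

The proof uses standard arguments and is given in appendix~\ref{sec:app}. We need no regularity at the points where the free surface meets a bead.

\subsection{The directions hidden by a bead}

The normals to a closed surface cover the whole of $\Sp$. The normals to the free surface of a drop need not, and we first estimate how many directions are lost to each bead.

\begin{mydef}
Let $E$ be a bounded region of positive volume, and let $K\subset\overline\Omega$ be the compact set of points all of whose neighbourhoods meet $E$ in positive volume. A \emph{top point} for a direction $\xi\in\Sp$ is a point at which $\xi\cdot x$ attains its maximum over $K$. The direction $\xi$ is \emph{hidden} by $B_i$ if it has a top point $x_0\in S_i$ with
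\[
\xi\cdot N_i(x_0)\le\cos\theta_i .
\]
We write $M_i$ for the closed set of directions hidden by $B_i$, and define $\phi_i\in[0,\pi]$ by $W_i(E)=b_i^{d-1}\sigma(\phi_i)$.
\end{mydef}

\begin{lem}
\label{lem:hidden}
For $0<\theta_i<\pi$ we have $|M_i|\le\sigma(\pi-\theta_i-\phi_i)$. If equality holds and $0<\phi_i<\pi-\theta_i$, then $\partial^*E\cap S_i$ is a spherical cap, up to a set of zero area.
\end{lem}

The more of a bead is wetted, the fewer directions it can hide. For a round drop $\phi_i=\beta_i$, and the bound is $\sigma(\alpha_i)$.

\begin{proof}
We use the isoperimetric inequality on the sphere \citep{schmidt,burago}. If $Y\subset\Sp$ is non-empty and $|Y|\ge\sigma(\phi)$, then its open $t$-neighbourhood $Y_t$ has $|Y_t|\ge\sigma(\min\{\phi+t,\pi\})$. Moreover caps are, up to null sets, the only subsets of $\Sp$ with least perimeter for their area.

If $K\cap S_i$ is empty then so is $M_i$, and $\phi_i=0$. Otherwise let $Y=N_i(K\cap S_i)$, so that $|Y|\ge\sigma(\phi_i)$. Take $\xi\in M_i$, with $x_0$ as in the definition. Every $x\in K\cap S_i$ has $\xi\cdot x\le\xi\cdot x_0$, and therefore
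\[
\xi\cdot N_i(x)\le\xi\cdot N_i(x_0)\le\cos\theta_i .
\]
This is the step that uses the roundness of the bead. It shows that $M_i$ is disjoint from $Y_{\theta_i}$, which gives the bound.

Suppose that equality holds, with $0<\phi_i<\pi-\theta_i$. Then $|Y_{\theta_i}|=\sigma(\phi_i+\theta_i)$. Applying the inequality both to $Y$ and to $Y_t$ shows that $|Y_t|=\sigma(\phi_i+t)$ for all $0<t<\theta_i$. By the coarea formula, $Y_t$ has perimeter $\sigma'(\phi_i+t)$ for almost every such $t$, so it is a cap up to a null set. Being open, it lies in a closed cap of radius $\phi_i+t$. Letting $t\to0$, we find that $Y$ lies in a closed cap of radius $\phi_i$. The subset $N_i(\partial^*E\cap S_i)$ of $Y$ has the full area of this cap.
\end{proof}

\subsection{The area of the free surface}

\begin{lem}
\label{lem:area}
Let $\theta\in(0,\pi)^k$ and let $E$ be an isoperimetric region of positive volume. Suppose that, for some $R>0$, the regions $F\subset E$ satisfy
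\begin{equation}
\En(E)-\En(E\setminus F)\le\frac{d-1}{R}|F|+o(|F|)\qquad\mbox{as }|F|\to0 .
\label{eq:pressure}
\end{equation}
Then
\[
A(E)\ge R^{d-1}\Bigl(\sigma(\pi)-\sum_i|M_i|\Bigr).
\]
\end{lem}

Condition~(\ref{eq:pressure}) says that the pressure in the drop is at most $(d-1)/R$. This limits the curvature of the convex part of the free surface, which must nevertheless have a normal in almost every direction that is not hidden.

\begin{proof}
Let $\xi$ be a direction that lies in no $M_i$, and also lies outside the null set $\bigcup_{i\ne j}N_i(S_i\cap S_j)$. Let $x_0$ be a top point for $\xi$. We claim that $x_0\in\Omega$.

Suppose instead that $x_0\in S_i$. Since $\xi$ is not hidden,
\begin{equation}
\xi\cdot N_j(x_0)>\cos\theta_j\qquad\mbox{for every $j$ with $x_0\in S_j$.}
\label{eq:nothidden}
\end{equation}
In particular $\xi\ne-N_i(x_0)$. There are two possibilities.

{\bf Oblique contact, $\xi\ne N_i(x_0)$:}
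We cut off the tip of the drop along a strongly curved surface. Let $t(x)=|x-c_i|-b_i$, which is non-negative on $K$, and put
\[
f(x)=\xi\cdot(x-x_0)-\tau\,t(x)+C\,t(x)^2-|x-x_0|^2,\qquad X=\frac{\nabla f}{|\nabla f|}.
\]
We have $\nabla f(x_0)=\xi-\tau N_i(x_0)$, whatever the value of $C$. By eq.~(\ref{eq:nothidden}) we can fix $\tau>0$ so small that $X\cdot N_j>\cos\theta_j$ at $x_0$ for every $j$ with $x_0\in S_j$. At $x_0$,
\[
\dv X=\frac{2C\left(1-(X\cdot N_i)^2\right)}{|\nabla f|}+\mbox{terms independent of $C$}.
\]
Since $X(x_0)$ is not parallel to $N_i(x_0)$, we can fix $C>0$ so large that $\dv X>d/R$ at $x_0$. Choose a ball $U$ about $x_0$ that meets only the spheres $S_j$ through $x_0$, and is so small that these strict inequalities persist in $U$ and $Ct\le\tau$ there. As $x_0$ is a top point,
\[
f(x)\le-|x-x_0|^2\qquad\mbox{on }K\cap U .
\]

For small $s>0$ let $G=U\cap\{f>-s\}$ and $F=E\cap G$. Then $F$ lies within a distance $\sqrt s$ of $x_0$, and $|F|>0$ because $x_0\in K$. For almost every $s$, removing $F$ deletes the free and wetted surfaces in $G$ and creates a new free surface $T\subset\{f=-s\}$. The outward normal of $F$ is $-X$ on $T$ and $-N_j$ on $S_j$. The divergence theorem therefore gives
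\begin{align*}
\frac dR|F|\le\int_F\dv X
&\le|\partial^*E\cap\Omega\cap G|-\sum_j|\partial^*E\cap S_j\cap G|\cos\theta_j-|T|\\
&=\En(E)-\En(E\setminus F).
\end{align*}
As $s\to0$ this contradicts eq.~(\ref{eq:pressure}).

{\bf Tangential contact, $\xi=N_i(x_0)$:}
By the choice of $\xi$, the point $x_0$ lies on no other sphere $S_j$. Let $F$ be the part of $E$ within a small distance $s$ of $x_0$, and let $m(s)=|F|>0$. The set $F$ lies between $S_i$ and its tangent plane at $x_0$, so $m(s)=O(s^{d+1})$.

The outward normal of $F$ has integral zero over $\partial^*F$. Taking its component along $\xi$ gives $W_i(F)\le(1+O(s))A(F)$. Since $\cos\theta_i<1$, the energy of $F$ is at least a fixed positive multiple of its whole perimeter when $s$ is small. So $\En(F)\ge c_0\,m^{(d-1)/d}$ for some $c_0>0$, by the Euclidean isoperimetric inequality. For almost every small $s$, eq.~(\ref{eq:pressure}) gives
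\[
\En(F)-2m'(s)=\En(E)-\En(E\setminus F)\le\frac dR\,m(s).
\]
Hence $(m^{1/d})'$ is bounded below by a positive constant for almost every small $s$. This contradicts $m(s)=O(s^{d+1})$, and the claim is proved.

By Lemma~\ref{lem:exist} the free surface is smooth near $x_0$. Its outward normal at $x_0$ is $\xi$, and its principal curvatures there are non-negative. Applying eq.~(\ref{eq:pressure}) to small inward displacements near $x_0$ shows that their sum is at most $(d-1)/R$. Their product, which is the Jacobian of the normal map, is therefore at most $R^{1-d}$.

So the smooth points of the free surface at which this Jacobian lies in $[0,R^{1-d}]$ have normals covering almost all of $\Sp\setminus\bigcup_iM_i$. The area formula gives $R^{1-d}A(E)\ge\sigma(\pi)-\sum_i|M_i|$.
\end{proof}

\subsection{Varying the volume and the contact angles}

Let $E$ be an isoperimetric region of volume $V$ which satisfies eq.~(\ref{eq:pressure}) with $R=R(V,\theta)$. Lemmas~\ref{lem:hidden} and~\ref{lem:area}, with eqs.~(\ref{eq:triangle}) and~(\ref{eq:model}), give
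\begin{equation}
\begin{split}
\En(E)-J(V,\theta)\ge{}&R^{d-1}\sum_i\bigl[\sigma(\pi-\theta_i-\beta_i)-\sigma(\pi-\theta_i-\phi_i)\bigr]\\
&-\sum_i\bigl(W_i(E)-w_i\bigr)\cos\theta_i .
\end{split}
\label{eq:compare}
\end{equation}
The right-hand side vanishes if $W_i(E)=w_i$ for every $i$. We therefore need $E$ to have the wetted areas of the model, and no greater pressure. These quantities are given by derivatives of the energy, so this is what we should expect at a minimum of $I-J$.

\begin{proof}[Proof of inequality~(\ref{eq:main})]
Suppose that $I-J=-2\eta<0$ at some point $(V_0,\theta^0)$. For $\varepsilon>0$ with $k\varepsilon<\eta$, consider
\[
\Phi(V,\theta)=I(V,\theta)-J(V,\theta)-\varepsilon\sum_i\sin\theta_i
\qquad\mbox{on }(0,V_0]\times[0,\pi]^k .
\]
Its infimum is at most $-2\eta$. By the lower semicontinuity of $I$ at $V=0$ and Lemma~\ref{lem:model}(c), there is $v_0>0$ such that $I-J\ge-\eta$ whenever $V\le v_0$. So $\Phi$ attains its minimum at a point $(V,\theta)$ with $v_0\le V\le V_0$, where $v_0$ does not depend on $\varepsilon$.

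By Lemma~\ref{lem:exist} and eq.~(\ref{eq:dJ}), $I-J$ is Lipschitz in each $\cos\theta_i$. Moving $\theta_i$ a small distance $s$ away from $0$ or $\pi$ therefore changes $\Phi$ by $-\varepsilon s+O(s^2)$. Hence the minimum has $\theta\in(0,\pi)^k$. Let $E$ be an isoperimetric region for $(V,\theta)$.

We first vary the volume. For a region $F\subset E$ with $|F|<V$, the inequality $\Phi(V-|F|,\theta)\ge\Phi(V,\theta)$ gives
\begin{equation}
\En(E)-\En(E\setminus F)\le J(V,\theta)-J(V-|F|,\theta).
\label{eq:inward}
\end{equation}
By eq.~(\ref{eq:dJ}), this implies eq.~(\ref{eq:pressure}) with $R=R(V,\theta)$. So eq.~(\ref{eq:compare}) holds.

Next we vary the angles, keeping $E$ fixed. The smooth function
\[
\theta'\mapsto\En_{\theta'}(E)-J(V,\theta')-\varepsilon\sum_i\sin\theta_i'
\]
is at least $\Phi(V,\theta')$, with equality at $\theta'=\theta$. It therefore has a minimum there, and eq.~(\ref{eq:dJ}) gives
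\begin{equation}
W_i(E)-w_i=\varepsilon\cot\theta_i .
\label{eq:wetted}
\end{equation}

Let $\varepsilon\to0$ along a sequence for which $(V,\theta)$ converges in $[v_0,V_0]\times[0,\pi]^k$. We claim that $W_i(E)-w_i\to0$ for each $i$. This is clear if the limit of $\theta_i$ lies in $(0,\pi)$. If $\theta_i\to0$, then eq.~(\ref{eq:wetted}) eventually gives $w_i\le W_i(E)\le|S_i|$, and $w_i\to|S_i|$ by Lemma~\ref{lem:model}(a). If $\theta_i\to\pi$, then eventually $0\le W_i(E)\le w_i$, and $w_i\to0$.

It follows that $\phi_i-\beta_i\to0$. As $R$ stays bounded, the right-hand side of eq.~(\ref{eq:compare}) tends to zero. The left-hand side is at most $-2\eta+k\varepsilon$, which is a contradiction.
\end{proof}

\subsection{The case of equality}

Round drops give equality, by eq.~(\ref{eq:model}). For the converse we put the missing lenses back and use the Euclidean isoperimetric inequality.

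\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
Let $|E|=V>0$ and $\En_\theta(E)=J(V,\theta)$, and put $R=R(V,\theta)$. By inequality~(\ref{eq:main}), $E$ is isoperimetric and satisfies eq.~(\ref{eq:inward}). The same inequality shows that $\theta'\mapsto\En_{\theta'}(E)-J(V,\theta')$ has a minimum at $\theta$. So $W_i(E)=w_i$, that is, $\phi_i=\beta_i$. The equation $\En(E)=J$ now becomes
\begin{equation}
A(E)+\sum_ih_i=d\omega_dR^{d-1}.
\label{eq:total}
\end{equation}
By Lemma~\ref{lem:area}, $\sum_i|M_i|\ge\sum_i\sigma(\alpha_i)$. Hence equality holds in Lemma~\ref{lem:hidden} for every bead, and each wetted surface is a cap of angular radius $\beta_i$.

Let $D_i$ be the ball of radius $R$ that meets $B_i$ at the angle $\theta_i$ and contains exactly this cap of $S_i$. Consider the sum of indicator functions
\[
u=\mathbf 1_E+\sum_i\mathbf 1_{D_i\cap B_i}.
\]
Its integral is $V+\sum_iL_i=\omega_dR^d$. The jumps of $\mathbf 1_E$ and $\mathbf 1_{D_i\cap B_i}$ across the wetted cap cancel. So the measure $|\nabla u|$ is at most the sum of the area measures on the free surface and on the caps $\partial D_i\cap B_i$. Equation~(\ref{eq:total}), the coarea formula and the Euclidean isoperimetric inequality give
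\[
d\omega_dR^{d-1}\ge\int|\nabla u|
\ge d\omega_d^{1/d}\sum_{j\ge1}|\{u\ge j\}|^{\frac{d-1}{d}}
\ge d\omega_d^{1/d}\Bigl(\int u\Bigr)^{\frac{d-1}{d}}=d\omega_dR^{d-1}.
\]
Equality in the last two inequalities means that $u=\mathbf 1_D$ for a ball $D$ of radius $R$. In particular the lenses are disjoint. Equality in the first means that each cap $\partial D_i\cap B_i$ lies in $\partial D$, so $D_i=D$. Hence $E=D\cap\Omega$ is a round drop.
\end{proof}

\section{Isoperimetric solutions for particular arrangements}
\label{sec:cases}

For beads that do not overlap, a round drop of radius $R$ exists exactly when some point lies at the distance $\ell_i$ from $c_i$ for every $i$. We apply this in three settings.

\subsection{The case of fixed beads}

\begin{cor}
\label{cor:fixed}
Take $k\ge2$ non-overlapping beads for which $b_i\cos\theta_i$ has a common value $\mu$. Suppose that their centres span an affine subspace $\Pi\ne\R^d$, and that $\Pi$ contains a point $q$ for which $|q-c_i|^2-b_i^2$ has a common value $a$. Then $a\ge0$. Put
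\[
R_{crit}=\mu+\sqrt{\mu^2+a}.
\]
If $R=R(V,\theta)\ge R_{crit}$, then the isoperimetric regions of volume $V$ are exactly the sets $D\cap\Omega$ in which $D$ has radius $R$ and its centre is displaced from $q$, perpendicular to $\Pi$, by a distance $r_0$ with
\begin{equation}
R^2-2\mu R=r_0^2+a .
\label{eq:offset}
\end{equation}
If $R<R_{crit}$, then $I(V,\theta)>J(V,\theta)$.
\end{cor}

The condition on the angles holds for identical beads, and for soap bubbles with beads of any sizes. In the latter case $\mu=0$, and eq.~(\ref{eq:offset}) is the relation of \citet{gwynne}. The condition on the centres holds whenever $k\le d$ and they are affinely independent. It also holds for any number of equal beads centred on a circle in $\R^3$.

For three non-collinear beads in $\R^3$ there is thus one isoperimetric bubble at the critical volume $\mathcal V(R_{crit},\theta)$, centred in the plane $\Pi$. At every larger volume there are exactly two, which are mirror images in $\Pi$.

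\begin{proof}
If $a<0$ then $q$ lies in every bead, so $a\ge0$. By eq.~(\ref{eq:ell}), a point $c$ is the centre of a round drop of radius $R$ if and only if $|c-c_i|^2-b_i^2=R^2-2\mu R$ for all $i$. Subtracting these equations in pairs shows that $c-q$ is perpendicular to $\Pi$. Each equation then reduces to eq.~(\ref{eq:offset}), which can be solved for $r_0$ exactly when $R\ge R_{crit}$. The result follows from Theorem~\ref{thm:main} and the existence of isoperimetric regions.
\end{proof}

\subsection{The case of mobile beads}

In an emulsion the particles can move, so the energy should also be minimised over their positions. The bound in Theorem~\ref{thm:main} does not depend on these positions, and the following is immediate.

\begin{cor}
Fix $V$ and the radii and contact angles of $k$ beads, and let $R=R(V,\theta)$. Suppose that the beads can be placed without overlap with their centres at the distances $\ell_i$ from one point. Then the least energy, over all non-overlapping positions of the beads and all regions of volume $V$, is $J(V,\theta)$. It is attained exactly by these placements, with their round drops.
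\end{cor}

So every particle lies in the interface, the interface is spherical, and the particles can be rearranged on it at no cost. For given beads the hypothesis holds for all sufficiently large $V$. In 3D, as $V\to\infty$, eq.~(\ref{eq:model}) gives
\[
J=(36\pi V^2)^{1/3}-\pi\sum_i b_i^2(1+\cos\theta_i)^2+o(1).
\]
Each term of the sum is the familiar energy that binds a sphere to a flat interface \citep{pieranski}.

\subsection{The bowl and the density $r^2+a$}

Consider a soap bubble in $\R^3$ between a plane and a bowl, which we take to be a solid ball of radius $b$ whose lowest point is at height $g\ge0$. Reflection in the plane doubles the volume and the free area, and gives two equal beads with $\mu=0$ and $a=g(2b+g)$. Let $R$ be the radius determined by the doubled volume. By Corollary~\ref{cor:fixed}, as long as $a\le R^2$ the isoperimetric bubble is a half-ball of radius $R$, less its intersection with the bowl, with
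\[
R^2=r_0^2+a,\qquad A=\frac{2\pi R^3}{\sqrt{R^2+b^2}} .
\]
When $g=0$ its rim passes through the point of contact. As the bowl rises the bubble moves towards the axis, with constant radius and area. The behaviour described by \citet{gwynne} is therefore exact for a bowl of any size.

Their density appears when the bowl is very large. Take $d=n+1$, and two beads of radius $b$ centred at $(0,\pm\sqrt{b^2+a})\in\R^n\times\R$, with $a\ge0$ and contact angles $\pi/2$. At a bounded distance $r$ from the axis, the gap between them is $(r^2+a)/b+O(b^{-3})$. Let $U\subset\R^n$ be a smooth bounded set with mass $M$ and perimeter $P$, both weighted by $r^2+a$. The part $E_b$ of the cylinder $U\times\R$ that lies between the beads has $b|E_b|\to M$ and $bA(E_b)\to P$ as $b\to\infty$.

The functions $\mathcal V$ and $\mathcal J$ do not depend on $a$, so we may evaluate them on the round drops with $a=0$ and $r_0=R$. Within the gap these drops approach cylinders over balls. Locally uniformly in $R$, this gives
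\[
b\,\mathcal V\to\frac{2(n+1)}{n+2}\,\omega_nR^{n+2},\qquad b\,\mathcal J\to2n\,\omega_nR^{n+1}.
\]
In the limit, Theorem~\ref{thm:main} becomes
\[
P\ge2n\,\omega_nR^{n+1},\qquad\mbox{where}\quad M=\frac{2(n+1)}{n+2}\,\omega_nR^{n+2}.
\]
Balls with $R^2=r_0^2+a$ give equality. For $n=2$ and $3$ these are the off-centre solutions predicted by \citet{gwynne}. For $a=0$ they are the balls through the origin of \citet{dahlberg} and \citet{boyer}, in the case $p=2$.

\section{Conclusions}

The energy of a drop among spherical beads has a sharp lower bound that depends only on its volume and on the radii and contact angles of the beads. Round drops, and no others, attain it. The fact that the least perimeter for the density $r^2+a$ is constant over a range of $a$ is a limiting case of this independence of position.

When no round drop of the given volume exists, the inequality is strict and we have not identified the isoperimetric regions. This happens below the critical volume in Corollary~\ref{cor:fixed}, and for drops so crowded with particles that they cannot all fit on the sphere.

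Lemma~\ref{lem:hidden} uses both the roundness of the beads and the fact that the drop lies outside them. We do not know whether the bound also holds for convex particles whose principal curvatures are at least $1/b_i$, or whether there is a corresponding inequality for beads inside a spherical container.

\appendix
\section{Existence of isoperimetric regions: proof of Lemma~\ref{lem:exist}}
\label{sec:app}

Background on sets of finite perimeter can be found in \citet{maggi}. Since $0\le W_i\le|S_i|$, the function $I$ is Lipschitz in $\cos\theta_i$ as stated, so we may fix $\theta\in[0,\pi]^k$. For the same reason, a bound on the energy gives a bound on the perimeter.

{\bf Semicontinuity of the energy.}
Let $Q_s$ be the open ball of radius $s$ about the origin, with $s$ so large that it contains all the spheres $S_i$. Distinct spheres intersect in sets of zero area. So, given $\delta>0$, there is a smooth vector field $X$ with compact support in $Q_s$ such that $|X|\le1$, and $X=N_i\cos\theta_i$ on each $S_i$ outside a set of area $\delta$. If $\nu$ is the outward normal of $E$, the divergence theorem shows that the part of the energy inside $Q_s$ is
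\[
\int_{\partial^*E\cap\Omega\cap Q_s}(1-X\cdot\nu)+\int_E\dv X+O(\delta),
\]
uniformly in $E$. Under local $L^1$ convergence the second term is continuous. The first is lower semicontinuous by Reshetnyak's theorem, since $|\nu|-X\cdot\nu$ is non-negative, convex and one-homogeneous in $\nu$. As $\delta$ is arbitrary, the energy inside $Q_s$ is lower semicontinuous.

{\bf Volume lost at infinity.}
Let $P_0(v)=d\omega_d^{1/d}v^{(d-1)/d}$ be the perimeter of a ball of volume $v$. Truncating a region at a suitable large radius and adding a distant ball shows that
\begin{equation}
I(V)\le I(v)+P_0(V-v),\qquad 0\le v\le V .
\label{eq:subadd}
\end{equation}

Let $E_j$ be regions with $|E_j|\to V$ and convergent energies. After passing to a subsequence, they converge locally in $L^1$ to a region $E$. Put $e(s)=|E\cap Q_{s+1}\setminus Q_s|$. By the coarea formula there are radii $s_j\in(s,s+1)$ at which $E_j$ has cross-sectional area at most $e(s)+o(1)$. The Euclidean isoperimetric inequality for $E_j\setminus Q_{s_j}$ shows that the free area of $E_j$ outside $Q_s$ is at least
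\[
P_0(|E_j\setminus Q_{s+1}|)-e(s)-o(1).
\]
Letting $j\to\infty$ and then $s\to\infty$, and using eq.~(\ref{eq:subadd}), we obtain
\begin{equation}
\lim_j\En(E_j)\ge\En(E)+P_0(V-|E|)\ge I(|E|)+P_0(V-|E|)\ge I(V).
\label{eq:split}
\end{equation}
So $I$ is lower semicontinuous, including at $V=0$. If $E_j$ is a minimising sequence then equality holds throughout, and $E$ is isoperimetric for its own volume.

{\bf Regularity and boundedness.}
An isoperimetric region minimises perimeter under volume-preserving changes with compact support in $\Omega$. We use the following facts about such sets \citep{gmt,maggi}. Small balls centred on the boundary contain a fixed fraction of their volume in the set, uniformly at points more than unit distance from $\partial\Omega$. Every boundary point in $\Omega$ has a perimeter-minimising tangent cone, and the boundary is smooth near the point if this cone is a half-space. A non-trivial minimising cone that is contained in a half-space is itself a half-space.

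The first fact shows that an isoperimetric region, having finite volume, is bounded. The others give the smoothness stated in the lemma. Finally, the limit $E$ of a minimising sequence is bounded, so we can add to it a distant ball of volume $V-|E|$. By eq.~(\ref{eq:split}) the result is an isoperimetric region of volume $V$. \qed

\end{document}
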